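# Self-Adjusting Networks with Many Sources: Dynamic Optimality on Expanders and Complete Binary Trees, and Its Failure in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-adjusting trees such as SeedTree are dynamically optimal when all requests come from the root. We ask whether this guarantee extends to networks in which every node can request every item. The topology and the item set are fixed, and the online algorithm may store $\alpha$ times as many items per node as the offline optimum.

The answer depends on the topology. With constant $\alpha$, we give deterministic constant-competitive algorithms for bounded-degree expanders, complete binary trees and hierarchical (ultrametric) networks. These algorithms make their placement decisions centrally. In contrast, for every constant $\alpha$ there are bounded-degree networks with $n$ nodes on which every randomized algorithm has competitive ratio $\Omega((\log n/\log\log n)^{1/3})$. A randomized $O(\log n)$ upper bound holds on all networks with $\alpha=2$. Hence the optimal worst-case randomized ratio is $(\log n)^{\Theta(1)}$ for every constant $\alpha\ge2$.

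## I. Introduction

This paper studies networks that move their items towards the nodes that request them. A move shortens later accesses, but it has a cost of its own. Since nodes have limited capacity, it may also force other items to move.

For a single source this tradeoff is well understood. Avin, Mondal and Schmid [2] gave a constant-competitive algorithm for a complete binary tree whose root issues all requests. SeedTree, by Pourdamghani, Avin, Sama and Schmid [1], adds local routing by leaving a constant fraction of the slots free. Such trees are meant as building blocks, and [1] leaves the design of entire networks open.

We consider the direct generalization of their model. Any node may request any item, and accesses and moves both cost their distance. Sources now compete for items and for slots, and all of them may be active at once. The question is whether a constant factor of spare capacity still suffices for dynamic optimality.

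Our main contribution is to answer this question, positively for standard topologies and negatively in general.

- **Dynamic optimality (Theorem 1).** Constant spare capacity suffices, deterministically, on every bounded-degree expander, on the complete binary tree, and on every hierarchical network.
- **All networks (Theorem 2).** Doubled capacity gives a randomized ratio of $O(\log n)$, regardless of the number of items.
- **Impossibility (Theorem 3).** For every constant $\alpha$, some unweighted networks of maximum degree 9 force a ratio of $\Omega((\log n/\log\log n)^{1/3})$. A constant ratio on all such networks requires $\alpha=\Omega(\log n)$.

The obstacle to a lower bound is that items are conserved. To crowd a region, the adversary must pay to carry items there, and the online algorithm can move other items into the vacated slots at a similar price. We overcome this by making one journey of an item crowd many regions, at different distance scales. The adversary pays for the journey once, while the online algorithm pays at every scale.

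The results have two limits. The exponents in Theorems 2 and 3 do not match. Also, our algorithms choose placements with global knowledge, and we do not bound their running time. The lower bound holds even for such algorithms.

§II gives the model. §III presents the algorithms and §IV the lower bound. §V treats expensive migrations and local lookups. §VI discusses related work, and §VII concludes.

## II. Model and Preliminaries

**Items and nodes.** A network is a metric space $(X,d)$ on $n$ nodes, with nonzero distances at least 1. We write $B(s,r)$ for the closed ball of radius $r$ around $s$. There is a fixed set of items, each stored at one node. Initially every node holds at most $c$ items, where $c\ge1$ is the *capacity*. Logarithms are binary.

**Requests and costs.** A request $(s,v)$ names a source $s\in X$ and an item $v$. Its *access cost* is the distance from $s$ to the node storing $v$. Between requests an algorithm may move any items, and its *reconfiguration cost* is the total distance moved.

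When a request is served, the optimal offline algorithm holds at most $c$ items per node. An online algorithm with *augmentation* $\alpha$ holds at most $\alpha c$. We write $OPT$ both for the offline algorithm and for its cost.

**Definition 1 (Dynamic optimality).** An online algorithm is $\rho$-competitive if its expected cost is at most $\rho\cdot OPT$ on every fixed request sequence. It is dynamically optimal if $\rho=O(1)$.

**Topologies.** A network is *hierarchical* if $d(x,z)\le\max\{d(x,y),d(y,z)\}$ for all $x,y,z$. An example is the set of leaves of a tree in which all leaves have the same depth.

A *$(\delta,h)$-expander*, for $\delta\ge2$ and $0<h\le1$, is an unweighted graph of maximum degree at most $\delta$ in which $|\Gamma(A)|\ge(1+h)|A|$ whenever $|A|\le n/2$. Here $\Gamma(A)$ consists of $A$ and its neighbors.

In the *complete binary tree*, edges have unit length, and all nodes both store and request items.

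**Balls and jobs.** With one source, recency determines how far away an item may be stored. We need a substitute for many sources.

The *center* $s_v$ of an item is the source of its latest request, or its initial node if it has not been requested. We also assign it a radius $r_v\in\{0,1,2,4,\dots\}$ and put $B_v=B(s_v,r_v)$. An *epoch* of $v$ starts initially or at a request to $v$, and lasts until the next request to $v$. A *job* is a maximal part of an epoch during which $r_v$ is constant.

**Lemma 1.** *The radii can be chosen online and deterministically so that they are initially 0, never decrease within an epoch, and satisfy the following.*

1. *After every request, each set $A\subseteq X$ contains at most $2c|A|$ of the balls $B_v$.*
2. *The radii of all jobs sum to at most $8\cdot OPT$.*
3. *The centers move a total distance of at most $2\cdot OPT$.*

*Proof.* Keep a real number $\varrho_v$, which is 0 at the start of each epoch. While some set $A$ contains more than $2c|A|$ of the balls $B(s_v,\varrho_v)$, raise their values $\varrho_v$ at the same rate until one of these balls gains a node. There are at most $cn$ items, so $A\ne X$ and the process terminates. Let $r_v=0$ if $\varrho_v<1$, and otherwise round $\varrho_v$ up to a power of two. This gives (1).

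For an epoch of $v$, let $R$ be the largest distance between $s_v$ and the position of $v$ in $OPT$. It is at most the access cost of $OPT$ for the opening request plus the distance that $OPT$ moves $v$ during the epoch. Thus $\sum R\le OPT$.

In every raise, $OPT$ stores more than half of the affected items outside $A$. For these items $\varrho_v\le R$ throughout the raise. So the final values $\varrho_v$ of all epochs sum to at most $2\sum R$. The radii of the jobs in one epoch sum to at most four times its final value, which gives (2).

Finally, a center moves by at most the value $R$ of the old epoch plus the access cost of $OPT$ for the new request. This gives (3). ∎

The triangle inequality now yields the following.

**Observation 1.** *Suppose an algorithm keeps every item $v$ within distance $Kr_v$ of $s_v$. Then its accesses, together with the moves that place an item at the start of a job, cost at most $(4+24K)\cdot OPT$.*

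It remains to control how often an item must move *during* a job to make room for others.

## III. Online Algorithms

**Theorem 1.** *For every capacity $c\ge1$ there are deterministic online algorithms that are*

- *(a) $O(h^{-1}\log\delta)$-competitive on every $(\delta,h)$-expander, with augmentation 66;*
- *(b) $O(1)$-competitive on every hierarchical network, with augmentation 2;*
- *(c) $O(1)$-competitive on the complete binary tree, with augmentation 10.*

We develop the tools first and prove the theorem at the end of the section.

### A. Expanders

We divide the slots into pages, each of which can serve jobs with arbitrary centers. The next lemma is due to Feldman, Friedman and Pippenger [11]. We include its short proof.

**Lemma 2.** *Let $m\ge1$, and consider a bipartite graph in which every set $Y$ of at most $2m$ left vertices has at least $2|Y|$ neighbors. Left vertices are activated and deactivated online, with at most $m$ active at once. Then one can maintain a matching of the active vertices in which no vertex changes its partner while it is active.*

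*Proof.* Let $b(Y)$ be the number of unmatched neighbors of $Y$ minus the number of inactive members of $Y$. We maintain $b(Y)\ge0$ for all $|Y|\le2m$. This holds initially, and deactivation preserves it.

Call such a set *tight* if $b(Y)=0$. Since $b(Y)\ge|Y|-m$, tight sets have size at most $m$. Since $b$ is submodular, a union of tight sets is tight.

Suppose $u$ is activated. Matching it to a free neighbor $x$ breaks the invariant only if $x$ is adjacent to a tight set that avoids $u$. If this happened for every free neighbor, the union $Y$ of these sets would have $b(Y\cup\{u\})=-1$ before the activation, a contradiction. ∎

The nodes of a connected graph can be ordered cyclically so that consecutive nodes are at distance at most 3 [12]. Let $n'$ be the least power of two with $n'\ge4n$. Going around this cycle repeatedly, assign the *positions* $0,\dots,n'-1$ to nodes. Each node receives at most 8 positions, and we give each position $8c$ slots.

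For a radius $r\ge1$, an *$r$-page* is a residue class of positions modulo $4r$. The radii of Lemma 1 satisfy $4r\le n'$, so an $r$-page has $n'/(4r)$ positions. Put $m_r=cn'/(4r)$.

**Lemma 3.** *An $r$-page can store any changing set of at most $m_r$ jobs of radius $r$. Each job is stored within distance $O(rh^{-1}\log\delta)$ of its center and does not move while it remains in the page.*

*Proof.* By Lemma 1, at most $2c\delta^{r+1}$ simultaneous jobs have center $s$ and radius $r$. Create this many left vertices for every node $s$. A job activates an inactive vertex of its center.

Let $t$ be the least integer with $(1+h)^t\ge\delta^{15r}$. Join each left vertex to all slots of the page within distance $2t+12r$ of its center. We verify the hypothesis of Lemma 2. Take a set $Y$ with $|Y|\le2m_r$, and let $A$ be its set of centers.

Suppose first that $|\Gamma^t(A)|\le n/2$. Then $|\Gamma^t(A)|\ge\delta^{15r}|A|$. Every node is within distance $12r$ of a position of the page, and at most $\delta^{12r+1}$ nodes are this close to any one position. The number of neighbors of $Y$ is therefore at least
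$$8c\cdot\frac{\delta^{15r}}{\delta^{12r+1}}\cdot\frac{|Y|}{2c\delta^{r+1}}\ \ge\ 2|Y|.$$

Otherwise, let $Z=X\setminus\Gamma^{2t}(A)$. The set $\Gamma^t(Z)$ avoids $\Gamma^t(A)$, so it has fewer than $n/2$ nodes. Expansion gives $|Z|<n/(2\delta^{15r})$. Hence $Z$ carries at most $n'/2^{15r}\le n'/(8r)$ positions. So $Y$ reaches at least half of the positions of the page, and these provide at least $4m_r\ge2|Y|$ slots. ∎

Pages of different radii overlap. We must keep the pages in use disjoint, and a job of small radius must never force a job of large radius to move.

**Lemma 4.** *Jobs of positive radius can be assigned to pages of their radius so that no $r$-page holds more than $m_r$ jobs and the nonempty pages are disjoint. Starting or ending a job of radius $r$ reassigns at most one other job of each radius $r'\le r$, and no job of larger radius.*

*Proof.* Take an array of $cn'$ cells. For each $r$, cut it into $4r$ aligned blocks of length $m_r$. Associate block number $i$ with the $r$-page whose residue is obtained by reversing the $\log(4r)$ bits of $i$. Disjoint blocks, even of different lengths, then have disjoint pages.

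Store the jobs in the array, one per cell, in contiguous segments ordered by decreasing radius. Leave $m_r$ empty cells before the segment of radius $r$. This uses at most $cn+\sum_r m_r\le cn'$ cells. Assign each job of radius $r$ to the page of the block of length $m_r$ that contains its cell.

Because of the gap, a block used for radius $r$ contains no job of larger radius. Any two blocks are nested or disjoint, so the blocks in use are disjoint.

A new job is appended to its segment. An ending job is replaced by the last job of its segment. Every later segment then shifts by one cell, which is done by moving one job from one end of that segment to the other. ∎

### B. Trees

Let $\mathcal F$ be a family of node sets that contains $X$ and in which any two sets are nested or disjoint. Let $w(U)\ge\operatorname{diam}(U)$ be weights with $w(U)\le w(U')/2$ whenever $U\subsetneq U'$. Write $U\vee U'$ for the smallest member containing both $U$ and $U'$.

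Suppose every item has a *home* in $\mathcal F$, and each $U\in\mathcal F$ always contains at most $2c|U|$ homes. Call a placement *valid* if every item is in its home and no node holds more than $2c$ items. Enlarging a home preserves validity.

**Lemma 5.** *If one home changes from $U$ to $U'$, validity can be restored at cost at most $3w(U\vee U')$.*

*Proof.* Remove the item, which frees a slot at a node $p\in U$. Then repeat the following step for the currently unplaced item, whose home we call $U_i$, starting with $U_1=U'$.

If $U_i$ has a free slot, use it, preferring $p$, and stop. Otherwise $U_i$ has $2c|U_i|$ residents. They and the unplaced item cannot all have homes inside $U_i$. So some resident has a home $U_{i+1}\supsetneq U_i$, and the unplaced item takes its slot.

Every $U_i$ that avoids $p$ is a proper subset of $W=U\vee U'$. The first move costs at most $w(W)$, and so does a final move to $p$. The other moves stay within distinct nested proper subsets of $W$, so together they cost at most $w(W)$. ∎

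Balls in the complete binary tree are not nested. We therefore apply Lemma 5 to lazily updated subtrees.

Let $\mathcal F$ consist of the whole tree and the proper subtrees rooted at heights $1,2,4,\dots$. Let $\eta(U)$ be the height of $U$, rounded up to a power of two, and put $w(U)=2\eta(U)$. Define $\tau_v=\operatorname{height}(s_v)+r_v+1$.

To *reset* the home of $v$, choose the smallest $U\ni s_v$ with $\eta(U)\ge2\tau_v$, or the whole tree if there is none. Then $B_v\subseteq U$ and $\eta(U)<4\tau_v$. We reset initially, and again whenever $B_v\not\subseteq U$ or $\eta(U)>8\tau_v$.

**Lemma 6.** *A valid placement for these homes can be maintained at total cost $O(OPT)$.*

*Proof.* Homes contain the balls, so Lemma 1 gives the required bound on their number. For an item that was not requested, the center is unchanged and the radius cannot decrease, so a reset only enlarges its home. We perform these enlargements first and then apply Lemma 5 to the requested item.

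Consider two consecutive resets of an item, with data $(s,r,\tau,U)$ and $(s',r',\tau',U')$. Put $\lambda=d(s,s')+|r-r'|$, so that $|\tau-\tau'|\le\lambda$. There are two cases.

- If $\eta(U)>8\tau'$, then $\tau'<\tau/2$, and so $\lambda>\tau/2$.
- If $B(s',r')\not\subseteq U$, then $d(s,s')+r'>\eta(U)-\operatorname{height}(s)>\tau+r$, and so $\lambda>\tau$.

In both cases $\tau,\tau'\le3\lambda$, and hence $w(U\vee U')=O(\lambda)$. By Lemma 1, the values $\lambda$ sum to $O(OPT)$. ∎

*Proof of Theorem 1.* (a) Store jobs of radius 0 at their centers, using $2c$ slots per node. Store all other jobs by Lemmas 3 and 4, using at most $64c$ slots per node. After each request, process the ending jobs before the starting ones.

Observation 1 applies with $K=O(h^{-1}\log\delta)$. Starting or ending a job of radius $r$ causes other moves of total length at most $2K(r+r/2+\cdots)\le4Kr$. By Lemma 1, these sum to $O(K)\cdot OPT$.

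(b) Round the distances up to powers of two, losing a factor of 2. The balls of the metric then form a family $\mathcal F$ with $w=\operatorname{diam}$. Let the home of $v$ be $B_v$, and apply Lemma 5 to the requested item after enlarging the other homes. The cost is at most three times the sum of its old radius, its new radius and the distance between its centers. Lemma 1 and Observation 1 finish the proof.

(c) Treat the placement of Lemma 6 as a set of reserved slots, one per item and at most $2c$ per node. Store a job with center $s$ and radius $r$ as follows.

- If $r=0$, store it at $s$. This needs $2c$ further slots per node.
- If $r\ge1$ and $\operatorname{height}(s)<2r$, store it in its reserved slot. Here $\tau\le3r$, so the slot is within distance $48r$ of $s$.
- Otherwise, store it at a descendant of $s$ at distance $2r$ whose path from $s$ ends with one right turn followed by $r-1$ left turns.

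In the last case there are $2^r$ eligible nodes, and at most $2c|B(s,r)|<6c\cdot2^r$ jobs share the pair $(s,r)$. The root path of a node determines at most one pair for which it is eligible. So $6c$ further slots per node suffice, and these jobs never move. Observation 1 and Lemma 6 bound the total cost. ∎

**Theorem 2.** *Every network admits a randomized $O(\log n)$-competitive algorithm with augmentation 2.*

*Proof.* By [10], there is a random hierarchical metric $d'\ge d$ on $X$ with $\mathbb E\,d'(x,y)=O(\log n)\,d(x,y)$ for all $x,y$. Run the algorithm of Theorem 1(b) on $d'$. Its real cost is at most its cost under $d'$. The expected cost of the original offline solution under $d'$ is $O(\log n)\cdot OPT$. ∎

## IV. A Lower Bound for General Networks

**Theorem 3.** *There are constants $\kappa,x_0>0$ with the following property. Let $n$ and $\alpha$ be positive integers with $x=(\log n)/\alpha\ge x_0$. Then there is an unweighted $n$-node network of maximum degree at most 9 on which, for every $c\ge1$ and a suitable initial placement, every randomized online algorithm with augmentation $\alpha$ has competitive ratio at least*
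$$\kappa\,(x/\log x)^{1/3}.$$
*This remains true if the algorithm is allowed an additive term independent of the request sequence.*

We first analyze a game in which tokens appear and disappear for free. We then simulate many copies of the game with a fixed set of items.

### A. A game with free tokens

Let $q\ge256$ be a power of 4, let $\gamma$ be a positive multiple of $q$, and let $k=8\alpha q$. The game takes place on the leaves of a complete binary tree of height $k$. A *cluster of level $\ell$* consists of the $2^\ell$ leaves below a vertex of height $\ell$. Moving a token between two leaves costs $q^\ell$, where $\ell$ is the level of their smallest common cluster.

A *visit* to a cluster $C$ of level $\ell\ge1$ has three steps.

1. Insert $\gamma2^\ell/q$ tokens at the leftmost leaf of $C$.
2. Repeat $2q$ times: choose a child of $C$ by a fresh fair coin, and visit it.
3. Delete the tokens inserted in step 1.

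A visit to a leaf is a *check*. At a check, the offline player may have at most $\gamma$ tokens on each leaf, and the online player at most $4\alpha\gamma$. The online player moves only in response to insertions and deletions. It may also discard a token at cost $q^{k+1}$.

The game consists of one visit to the whole tree. There are $(2q)^{k-\ell}$ visits of level $\ell$. Put $W=\gamma(2q)^k$.

**Lemma 7.** *Every online player pays at least $kW/4$ in expectation.*

*Proof.* Choose a visit of level $\ell$ uniformly at random. Let $Y_\ell$ be the expected number of tokens in its cluster just before it starts. Let $F_\ell$ be the expected number of times that a token leaves the cluster during the visit, by a move or a discard. Normalize both by dividing by $\gamma2^\ell$.

When a subvisit starts, the cluster holds at least its initial tokens, plus those of step 1, minus those that have left. The chosen child is independent of the current placement, so in expectation it holds half of these tokens. Hence
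$$Y_{\ell-1}\ge Y_\ell+1/q-F_\ell.$$
Since $Y_k=0$ and $Y_0\le4\alpha$, we obtain $\sum_{\ell=1}^kF_\ell\ge k/q-4\alpha=k/(2q)$.

An operation of cost $q^j$ leaves at most one currently visited cluster of each level $\ell<j$, and none of a higher level. Moreover, $\sum_{\ell<j}q^{\ell+1}\le2q^j$. The expected cost is therefore at least
$$\frac12\sum_{\ell=1}^k(2q)^{k-\ell}\,\gamma2^\ell F_\ell\,q^{\ell+1}=\frac{qW}{2}\sum_{\ell=1}^k F_\ell\ge\frac{kW}{4}.\qquad∎$$

The offline player does better by moving tokens away from the child that will be visited more often.

**Lemma 8.** *There is an offline strategy of expected cost at most $726\,kW/\sqrt q$. This bound includes a charge of $q^\ell$ for placing each token inserted at level $\ell$.*

*Proof.* Call $\gamma/q$ tokens a *unit*. When a visit starts, all leaves of its cluster will have equal loads. The player distributes the new tokens, one unit per leaf. Let $z$ be the number of free units per leaf afterwards. For a check, let $z$ be the number of free units at the visited leaf minus one.

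We maintain $64\le z\le q-1$, starting with $z=q-1$ at the top. Write $z'$ for the value of a subvisit.

If $z>q/2$, the player makes no further moves at this level, and $z'=z-1$.

Otherwise, let $g\ge8$ be the largest power of two with $g\le\sqrt z$, and put $b=(g/8)^2$, which divides $2q$. Split the subvisits into blocks of length $b$. Before a block, find the child that is visited more often in it, breaking ties arbitrarily. Move $g$ units from each of its leaves to the corresponding leaf of the other child. Undo these moves after the block. The tokens and the free space exist because $g\le z\le q/2$.

Now $z'=z-1\pm g\le q-1$. If $g=8$, then $b=1$ and the sign is always positive. If $g\ge16$, then $z\ge256$ and $z'\ge z-\sqrt z-1\ge64$. So the invariant holds, and no leaf is ever overloaded.

Measure the cost of a level-$\ell$ visit, excluding its subvisits, in multiples of $\gamma2^\ell q^\ell$. Distributing the new tokens costs $1/q$. If $z\le q/2$, the shifts cost
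$$\frac{2q}{b}\cdot\frac gq=\frac{128}{g}\le\frac{256}{\sqrt z}.$$

We pay for the shifts with the potential $\sqrt z$. The value $z$ depends only on the coins of enclosing visits, so it is independent of this visit's own coins. A sum $\Sigma$ of $b$ fair signs has $\mathbb E\Sigma^2=b$ and $\mathbb E\Sigma^4\le3b^2$. Hölder's inequality then gives $\mathbb E|\Sigma|\ge\sqrt{b/3}$. Hence, for a uniformly chosen subvisit, $\xi=z'-z$ satisfies
$$\mathbb E\,\xi\ge-1+\frac{g}{\sqrt{3b}}\ge3,\qquad \xi^2\le(\sqrt z+1)^2\le2z.$$
Using $\sqrt{1+y}\ge1+y/2-y^2/2$ for $y\ge-1$, we get
$$\mathbb E\sqrt{z'}-\sqrt z\ \ge\ \frac{3}{2\sqrt z}-\frac1{\sqrt z}=\frac1{2\sqrt z}.$$

If instead $z>q/2$, the potential drops by at most $\sqrt{2/q}$. In both cases the shifts cost at most
$$512\left(\mathbb E\sqrt{z'}-\sqrt z+\sqrt{2/q}\right).$$

Average over the visits of each level and sum over the $k$ levels. The potential differences telescope to a nonpositive number, because $z$ starts at its maximum. At each level, an average normalized cost of 1 amounts to a total cost of $W$. So the expected cost is at most $kW(512\sqrt{2/q}+1/q)\le726\,kW/\sqrt q$. ∎

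### B. The network

**The host.** Subdivide the edges of the game tree so that a vertex of level $\ell\ge1$ is at distance $q^\ell$ from the leaves below it. Call the result $T$, and put $P=q^{k+1}$.

The host graph $H$ has vertices $(i,u)$, with *column* $1\le i\le3P-1$ and $u\in T$. Join $(i,u)$ to $(i+1,u')$ whenever $u$ and $u'$ are equal or adjacent. Add a terminal $\mathsf{in}$ in column 0 and a terminal $\mathsf{out}$ in column $3P$, and join each to the root in the neighboring column.

A *station* is a vertex $(i,u)$ with $P<i\le2P$ and $u$ a leaf. A *forward path* advances by one column per edge. It can change leaves on the way without becoming longer, and this is what lets one journey serve several games.

**The recursion.** We define graphs $G_0,\dots,G_J$, where $J=\sqrt q$. Each $G_j$ has two terminals of degree 1 at distance $D_j$, and an associated number of items $M_j=cm_j$. The graph $G_0$ is a path whose length $D_0$ is fixed below, and $m_0=1$.

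To obtain $G_j$, do the following.

1. Replace every edge of $H$ by a copy of $G_{j-1}$, oriented forward.
2. Attach to every nonterminal host vertex a *room*, which is a balanced binary tree with $m_{j-1}$ nodes.
3. Attach to every station a *depot*, which is a balanced binary tree with $S$ nodes. Here $S$ is the least multiple of $2qm_{j-1}$ that is at least the number of nodes present after step 2.

The maximum degree is at most 9. For this level of the recursion, set
$$\gamma_0=cS/2,\qquad \gamma=P\gamma_0,\qquad M_j=5k\gamma_0(2q)^k.$$
Since $D_j=3PD_{j-1}$ and $W=\gamma(2q)^k$, we have
$$M_jD_j=15\,kW\,D_{j-1}.\tag{1}$$

The graphs do not depend on $c$. There is an integer $Q=q^{\Theta(k)}$, independent of $D_0$, such that $|G_j|+m_j\le Q(|G_{j-1}|+m_{j-1})$. Choose $D_0=Q^J$. Then
$$\log(|G_J|+2m_J)=O(Jk\log q)=O(\alpha q^{3/2}\log q).\tag{2}$$
Every room or depot node is within distance $e=O(J\log Q)$ of its host vertex. For large $q$ we therefore have $e\le D_0/\sqrt q$.

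### C. The requests

A *run* of $G_j$ is a random request sequence on $M_j$ items. A run of $G_0$ is empty.

To *ship* items along a forward path of $H$, split them into groups of $M_{j-1}$ and process one group at a time. For each edge of the path in order, perform an independent run with that group on the edge's copy of $G_{j-1}$.

A run of $G_j$ plays the token game with parameter $\gamma$. The tokens of a level-$\ell$ visit are represented by $P$ *batches* of $\gamma_02^\ell/q$ items, one batch per station column. The batch size is a multiple of $M_{j-1}$. An insertion at leaf $u$ is implemented as follows.

- For the first visit of level $\ell$, ship a fresh batch from $\mathsf{in}$ to every station $(i,u)$.
- Otherwise, let $\ell'$ be the level of the lowest visit that encloses both this and the previous level-$\ell$ visit, and put $t=2q^{\ell'}$. Ship the previous level-$\ell$ batch of column $i$ from its station to $(i+t,u)$, or to $\mathsf{out}$ if $i+t>2P$. Ship fresh batches from $\mathsf{in}$ to leaf $u$ in the first $t$ station columns.
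- Whenever a group has been shipped to its destination station, that station requests each of its items once.

The forward paths exist because the two insertion leaves are within distance $t$ in $T$, and $T$ has depth $q^k<P$. We choose the paths by a fixed rule. When the game ends, we ship all remaining batches to $\mathsf{out}$.

For a given $\ell$, each value $\ell'$ occurs fewer than $(2q)^{k-\ell'+1}$ times. So the number of batches used at level $\ell$ is at most
$$P+\sum_{\ell'>\ell}2q^{\ell'}(2q)^{k-\ell'+1}\le5P\,2^{k-\ell}.$$
These batches contain at most $5\gamma_0(2q)^k$ items, so $M_j$ items suffice for all $k$ levels. We finally ship any unused items from $\mathsf{in}$ to $\mathsf{out}$.

Every item crosses exactly $3P$ host edges, which gives the following.

**Observation 2.** *A run of $G_j$ contains exactly $M_jD_j/(M_{j-1}D_{j-1})$ runs of $G_{j-1}$.*

### D. The costs

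**Lemma 9.** *Suppose $G_j$ is attached to the rest of the network only at its terminals. From any initial placement, an online algorithm with augmentation $\alpha$ pays at least $jM_jD_j/60$ in expectation on a run of $G_j$.*

*Proof.* A *stay* of an item starts with its request from a station and ends with the corresponding visit. Charge to the stay this access and all moves of the item until the stay ends. An item is not shipped during a stay, so its stays are disjoint, even across different depths of the recursion. Thus no cost is charged twice.

By Observation 2 and induction, it suffices to show that the stays of the outermost game are charged at least $M_jD_j/60$ in expectation.

Fix the algorithm's random bits and the coins of all other games, indexing those games by their position in the recursion. We derive an online player. During a stay, the item's token lies on the leaf of the last depot of $G_j$ that the item occupied in this stay, and initially on the insertion leaf. Here we consider only the depots added in the last step of the recursion. The token is discarded as soon as the item is outside this copy of $G_j$.

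The requests that implement an insertion depend only on the coins tossed so far. So this player is online.

At a check, the tokens on a leaf come from its $P$ depots or from the at most $S$ nodes outside all depots. Their number is at most $\alpha c(P+1)S\le4\alpha\gamma$. So the player respects its capacity.

Regard the opening access as a move of the item from the station to its actual position. Leaving $G_j$ from a station or depot takes distance at least $PD_{j-1}=q^{k+1}D_{j-1}$. Changing to a leaf at game distance $q^\ell$ takes distance at least $q^\ell D_{j-1}$, whether or not the route leaves $G_j$. The charge is therefore at least $D_{j-1}$ times the player's cost. Lemma 7 and (1) complete the proof. ∎

**Lemma 10.** *Suppose each item is supplied at $\mathsf{in}$ whenever the offline algorithm asks for it, and is taken away when it reaches $\mathsf{out}$. Then the offline algorithm can serve a run of $G_j$ and deliver all items, storing them only at nonterminal nodes of $G_j$, at expected cost at most $(1+300j/\sqrt q)M_jD_j$.*

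*Proof.* For $j=0$, move the items along the path.

For $j\ge1$, serve the subruns inductively. Between consecutive edges, and on arrival at its station, a group waits in the room of the host vertex. Only one group is shipped at a time, so it fits. Entering the room, being accessed there and leaving it cost at most $3e$ per item and host edge. The total is at most
$$3e\cdot3PM_j\le3M_jD_j/\sqrt q.$$

Items that are between shipments are kept in depots. In every station column we follow the strategy of Lemma 8 with parameter $\gamma_0$, realizing only its configurations at checks. Between two checks we proceed as follows.

- An arriving item goes directly to the depot prescribed for the next check.
- A departing item remains in its depot from the previous check until a subrun asks for it.
- The other items move after all arrivals and departures are complete.

A depot thus holds only items that it holds at one of two consecutive checks. There are at most $2\gamma_0=cS$ of them, so they fit.

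A game move charged $q^\ell$ costs at most $2q^\ell D_{j-1}+2e\le3q^\ell D_{j-1}$, using a route that alternates between two adjacent columns. Skipping intermediate configurations cannot increase the cost. Returning each item to its station for its next shipment at most doubles it. Summing over the $P$ columns and using (1), the expected cost of these moves is at most
$$6\cdot726\,kWD_{j-1}/\sqrt q\ \le\ 291\,M_jD_j/\sqrt q.$$

By Observation 2, the subruns cost at most $(1+300(j-1)/\sqrt q)M_jD_j$ in expectation. Adding the three terms proves the lemma. ∎

*Proof of Theorem 3.* Attach a room of $m_J$ nodes to each terminal of $G_J$. Choose the largest power $q$ of 4 for which this graph has at most $n$ nodes, and pad it to $n$ nodes with a path hanging from one of these rooms. By (2), $\sqrt q=\Omega((x/\log x)^{1/3})$, and $q$ is large when $x_0$ is.

Start with $M_J$ items in the room at $\mathsf{in}$, and issue $N$ independent runs. By Lemma 9, every online algorithm pays at least $N\sqrt q\,M_JD_J/60$ in expectation.

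The offline algorithm follows Lemma 10 and returns the items to the first room after each run. Including the trips into and out of the two end rooms, it pays at most $303\,NM_JD_J$ in expectation.

A competitive guarantee for every fixed sequence also holds in expectation over this distribution. Letting $N$ grow removes any additive term, so the ratio is $\Omega(\sqrt q)$. ∎

## V. Application in Datacenters

Migrating a container is usually much more expensive than accessing it. Our upper bounds carry over to this setting through the phase technique from file migration (see [6]).

**Lemma 11.** *Suppose a move costs $\mu$ times its distance, for an integer $\mu\ge1$. Every $\rho$-competitive algorithm for $\mu=1$ yields a $(6\rho+3)$-competitive algorithm with the same augmentation.*

*Proof.* Split the requests to each item into blocks of $\mu$. When a block ends, give the original algorithm one request, from a node $y$ that minimizes the total distance to the block's sources. Copy its moves.

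Let $C$ be the cost that $OPT$ incurs on this item from the end of the previous block to the end of this one. Each position $o$ of the item in $OPT$ during that period has total distance at most $C$ to the block's sources. So does $y$, and hence $\mu\,d(y,o)\le2C$. The simulated sequence therefore has an offline solution of cost at most $3\cdot OPT/\mu$.

Now bound each real access by a route through the offline position at the end of the previous block, and then through the previous node $y$. For the first block, use the initial node in place of both. The first two legs cost at most $3\cdot OPT$ in total. The last legs cost at most $\mu$ times the simulated online cost, and so do the real moves. The sum is at most $(3+6\rho)\cdot OPT$. ∎

On hierarchical networks, lookups can also be made local, using hashed addresses as in [1] and the directory idea of [19]. Round the distances to powers of two. For every item and every nonsingleton ball containing it, hash the pair to a uniformly random node of the ball. That node records which child ball holds the item.

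A lookup probes the balls around its source in increasing order and then follows the pointers down. The costs form geometric series, so a lookup or a move at distance $d$ costs $O(d)$. With $L$ distance scales, each node stores at most $2cL$ pointers in expectation.

## VI. Additional Related Work

Single-source self-adjusting complete trees were studied in [1]–[3]; the algorithm in [3] is deterministic. Combining one tree per source is a standard method for designing demand-aware topologies [4]. Here the topology is given, and the sources share both items and slots. Table I summarizes the closest results.

| Work | Network | Sources | Augmentation | Ratio |
|---|---|---|---|---|
| [2], [3] | Complete binary tree | Root | 1 | $O(1)$ |
| [1] | Binary tree, local routing | Root | $O(1)$ | $O(1)$ |
| [8] | Any, with replication | All | Polylogarithmic | Polylogarithmic |
| Theorem 1 | Bounded-degree expander, complete binary tree, hierarchical | All | $O(1)$ | $O(1)$ |
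| Theorem 2 | Any | All | 2 | $O(\log n)$, randomized |
| Theorem 3 | Worst case, degree at most 9 | All | Any constant | $\Omega((\log n/\log\log n)^{1/3})$ |

*Table I. Each ratio refers to the cost model of the respective work.*

Without capacities, our problem is file migration [5], which has constant-competitive algorithms on all networks [6]. Albers and Koga [7] obtained constant ratios on several topologies for direct-mapped memories, where a hash function fixes the slot that a page uses at a node. Awerbuch, Bartal and Fiat [8] allow replication and use polylogarithmically more storage. Bartal [9] obtained polylogarithmic ratios for migration with limited memory through random tree embeddings, and Theorem 2 follows that approach. We know of no earlier superconstant lower bound for a fixed item set that holds under every constant augmentation.

Lemma 1 is in the spirit of the analysis of paging with extra memory [13]. For online transportation, where clients only arrive, doubled capacity gives a constant ratio on every metric [14]. Gupta, Krishnaswamy and Sandeep [15] maintain matchings on hierarchical metrics under arrivals and departures. Their setting is close to that of Lemma 5, but they count reassignments rather than distance moved. The shifting of array segments in Lemma 4 is a standard storage allocation device.

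The lower bound draws on three earlier ideas. Load accumulates along nested random halves, as in online assignment [16]. An offline player exploits fluctuations of fair coins, as in lower bounds for metrical task systems such as [17]. Recursive edge replacement makes one path costly at many scales, as for online Steiner trees [18]. Extra resources also fail to give a constant deterministic ratio for the $k$-server problem [20].

## VII. Conclusion and Future Work

With constant spare capacity, dynamic optimality extends from one source to all sources on bounded-degree expanders, complete binary trees and hierarchical networks. It does not extend to all bounded-degree networks.

The exact exponent of $\log n$ in the worst-case ratio remains open; it lies between $1/3$ and $1$. We have also not determined whether constant augmentation suffices on arbitrary trees or on grids. Finally, it would be useful to have efficient, fully distributed versions of the algorithms in Theorem 1.
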